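\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[margin=25mm]{geometry}
\DeclareMathOperator{\KS}{\mathrm{C}}
\newcommand{\cnd}{{\mskip 1mu | \mskip 1mu}}
\newtheorem{proposition}{\textsc{Proposition}}
\theoremstyle{definition}
\newtheorem*{definition}{\textsc{Definition}}

\title{From optimal to universal without changing complexity:\\ is one proof enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolmogorov complexity may be defined with an \emph{optimal} machine or, more restrictively, with a \emph{universal} one, which simulates any machine once a suitable prefix is attached to the program. Bauwens, Kozachinskiy and Shen (2025) proved that the two choices give exactly the same complexity functions for plain and prefix-free machines, with or without conditions, and for prefix-stable machines without conditions. They used four different arguments.

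Are different arguments needed? We give one short construction that covers all these cases. It also covers conditional prefix-stable machines, for which they left the question open.
\end{abstract}

\section{Machines and complexity}

The complexity of a string is the length of its shortest description, and it takes a machine to say what a description means. Here a \emph{machine} is a partial computable function $D(p,y)$ whose arguments (a program and a condition) and values are binary strings. If $D(p,y)=x$, we call $p$ a \emph{description} of $x$ given $y$, and we put
\[
\KS_D(x\cnd y)=\min\{|p|\colon D(p,y)=x\}.
\]
Erasing $y$ everywhere, we get machines without conditions and their complexity functions $\KS_D(x)$.

We deal with three \emph{types} of machines (see~\cite{suv} for background). A \emph{plain} machine is an arbitrary one. The other two types restrict what may happen when $D(p,y)$ is defined and $p$ is a proper prefix of $p'$: for a \emph{prefix-free} machine $D(p',y)$ must be undefined, and for a \emph{prefix-stable} machine it must be defined and equal to $D(p,y)$.

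Within each type, a reference machine can be selected in two ways. The first goes back to Kolmogorov~\cite{kolmogorov1965}, the second to Solomonoff~\cite{solomonoff1964}.

\begin{definition}
A machine $D$ of a given type is \emph{optimal} if for each machine $V$ of that type there is a constant $c$ with $\KS_D(x\cnd y)\le\KS_V(x\cnd y)+c$ for all $x,y$.
\end{definition}

\begin{definition}
A machine $U$ of a given type is \emph{universal} if for each machine $V$ of that type there is a string $v$ with $U(vp,y)\simeq V(p,y)$ for all $p,y$.
\end{definition}

As usual, $\simeq$ is equality that allows both sides to be undefined. Note that $v$ may not depend on $y$. Universal machines are obviously optimal, and it is standard that they exist for all three types.\footnote{Let $W(0^e1p,y)\simeq M_e(p,y)$, where $M_0,M_1,\ldots$ is an effective list of all machines of the type. To get such a list for a prefix type, enumerate the graph of the $e$th plain machine and discard each entry that conflicts with one kept earlier. A conflict means equal conditions and distinct comparable programs, and for the prefix-stable type also different outputs. For that type, each kept value is then copied to all extensions of its program.} A universal machine simulates every constant output. So for it, and hence for any optimal machine, every $x$ has a description given every $y$.

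\section{Does universality restrict the complexity function?}

For machines, the second requirement is strictly stronger than the first. Downey and Hirschfeldt~\cite{downey-hirschfeldt2010} adopt it and point out the difference (it is also known as universality \emph{by adjunction}). Optimal machines that violate it can be found in~\cite[Section~2.1]{bds} for the plain type and in~\cite[Section~1]{bch} for the prefix-free type.

Bauwens, Kozachinskiy and Shen~\cite{bks} discovered that in five of the six settings the difference cannot be seen in the complexity function. They find a \emph{cone} (the set of all extensions of some string) that the optimal machine can spare, and place a universal machine there. How the cone is found depends on the setting.
\begin{itemize}
\item For plain machines, with or without conditions, a shortest description cannot begin with a long run of zeros, since the run could be compressed \cite[Proposition~1 and the end of Section~4]{bks}.
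\item For unconditional prefix-free machines, some description is not a shortest one, since complexity is not computable \cite[Proposition~2(b)]{bks}.
\item For unconditional prefix-stable machines, an argument about growing intervals in $[0,1]$ gives a string with two incomparable descriptions \cite[Proposition~2(b) and Lemma~1]{bks}.
\item For conditional prefix-free machines, the sums $\sum_x2^{-\KS_D(x\cnd y)}$ are first shown to be bounded away from $1$, and then all descriptions are allocated anew by the Kraft--Chaitin lemma \cite[Proposition~3 and Lemma~2]{bks}.
\end{itemize}
The sixth setting, conditional prefix-stable machines, is their Question~6.

Why does the first and easiest of these arguments not settle everything? For the prefix types the cone must also be free \emph{from below}: no proper prefix of its root may be a description. A run of zeros need not have this property. But the compression argument does not need zeros; it works for any root that can be computed from its length and the condition. And freedom from below has a finite certificate, namely two different outputs inside the cone. So we can simply search for a suitable root.

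Thus we keep from~\cite{bks} the plan of overwriting a cone and the compression argument, and for plain machines our proof is essentially theirs. The certificate is related to their Lemma~1, where neighboring intervals limit each other's growth. What we add is this choice of the root, together with a bitwise \texttt{xor} that takes the place of their reallocation. The other three arguments, including both lemmas, then become unnecessary.

\section{Universality vs optimality: all cases at once}

\begin{proposition}\label{main}
Let $D$ be an optimal plain, prefix-free or prefix-stable machine. Then some universal machine $U$ of the same type satisfies $\KS_U(x\cnd y)=\KS_D(x\cnd y)$ for all $x,y$. The same holds for machines without conditions.
\end{proposition}

\begin{proof}
Call a string $w$ a \emph{fork} for $y$ if $D(\cdot,y)$ takes two different values on extensions of~$w$. There are forks of every length $n$, since $D(\cdot,y)$ takes infinitely many values and the $2^n$ cones with roots of length $n$ cover all but finitely many programs. So, given $k$ and $y$, we can run $D(\cdot,y)$ on all programs in parallel until we see a fork of length $2k$. Denote it by $w_k(y)$, and let
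\[
V(0^k1p,y)\simeq D(w_k(y)p,y)
\]
for all $k,p,y$, leaving $V$ undefined on programs that contain no $1$. The strings $0^k1$ are pairwise incomparable, so $V$ has the same type as $D$. Let $W$ be a universal machine of this type. By optimality, $\KS_D\le\KS_V+c$ and $\KS_D\le\KS_W+c$ for some natural number~$c$.

Fix $k=c+2$ and write $w$ for $w_k(y)$. Overwrite the cone of $w$ with $W$:
\[
D'(wp,y)\simeq W(p,y),\qquad D'(q,y)\simeq D(q,y)\ \text{ if $q$ does not start with $w$}.
\]

\emph{The complexity does not change.} If a description $wp$ of $x$ given $y$ has been removed or added, then $V(0^k1p,y)=x$ or $W(p,y)=x$. In both cases
\[
\KS_D(x\cnd y)\le k+1+|p|+c<2k+|p|=|wp|.
\]
So all shortest descriptions survive, and no shorter ones appear.

\emph{The type does not change.} For a prefix-free or prefix-stable machine, the extensions of a description cannot have two different values. Hence $D(\cdot,y)$, and with it $D'(\cdot,y)$, is undefined on all proper prefixes of the fork $w$. Therefore a $D'$-description and any extension of it are either both inside the cone, where $D'$ follows $W$, or both outside, where $D'$ follows $D$.

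It remains to move the cone to a place that does not depend on $y$. Let
\[
U(q,y)\simeq D'(q\oplus w,y),
\]
where $\oplus$ is bitwise \texttt{xor}, with $w$ truncated or padded by zeros to length $|q|$. For each $y$ the bijection $q\mapsto q\oplus w$ preserves lengths and the prefix relation, so $U$ has the same type and complexity function as $D'$. Since $U(0^{2k}p,y)\simeq W(p,y)$ for all $p,y$, the machine $U$ is universal.

For machines without conditions, erase $y$ in this argument.
\end{proof}

Since universal machines are optimal, the two requirements give the same class of complexity functions in each of the six settings. In particular, Question~6 of~\cite{bks} has a positive answer.

The two lemmas of~\cite{bks} were not used, but they can be read off the proof. For the prefix types we have seen that every shortest $D$-description given $y$ is incomparable with $w$. So any output produced inside the cone of $w$ has two incomparable descriptions, which gives their Lemma~1. Kraft's inequality, applied to $w$ and one shortest description of each $x$, shows that $\sum_x2^{-\KS_D(x\cnd y)}\le1-2^{-2k}$ for all $y$, which gives their Lemma~2.

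\section{Do the descriptions have to move?}

Without conditions the \texttt{xor} is superfluous, because $D'$ is already universal. For plain machines it can be avoided as well, by using $0^{2k}$ instead of a fork. In the two conditional prefix settings, however, it may be impossible to leave all shortest descriptions where they are.

Here is an example. Let $W$ be universal for one of the prefix types, and let $b(y)$ be the parity bit of $|y|$. Given $y$, let $D$ map the one-bit program $b(y)$ to the empty string (in the prefix-stable case, its extensions too). On programs that start with the other bit, let $D$ delete this bit and apply $W$. Elsewhere $D$ is undefined. Then $D$ is optimal for this type, and $b(y)$ is a shortest description given $y$.

Suppose that a universal machine $U$ of the same type keeps these one-bit descriptions. It simulates the machine $(0p,y)\mapsto W(p,y)$, so there is a \emph{nonempty} $v$ such that $U(vp,y)\simeq W(p,y)$ for all $p,y$. Choose $y$ so that $b(y)$ is the first bit of $v$. As $p$ varies, the left side takes at most one value and the right side takes all values, a contradiction.

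\section{Unconditional prefix complexity without machines}

In~\cite[Proposition~2]{bks} the unconditional prefix result comes with a description of the complexity functions that does not mention machines. This part is independent of universality, and we include it only for completeness. The argument is the one from~\cite{bks}, arranged so that its two cases share one allocation.

Call a function $K$ from strings to natural numbers \emph{admissible} if $\sum_x2^{-K(x)}\le1$ and $K$ is the pointwise limit of a uniformly computable sequence $K_0\ge K_1\ge\ldots$ of total integer-valued functions. In this section (and only here) we need the Kraft--Chaitin lemma \cite[Theorem~3.6.1]{downey-hirschfeldt2010}: if $R$ is a computably enumerable set of pairs $(m,x)$ of natural numbers and strings with $\sum_{(m,x)\in R}2^{-m}\le1$, then there is a prefix-free machine for which $x$ has a description of length $m$ exactly when $(m,x)\in R$.

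\begin{proposition}
Consider machines without conditions of one of the two prefix types.

\textup{(a)}~The everywhere finite functions of the form $\KS_D$ are exactly the admissible functions.

\textup{(b)}~The functions $\KS_U$ with universal $U$ are exactly the admissible functions that are minimal up to an $O(1)$ additive term among all admissible functions.
\end{proposition}

\begin{proof}
(a)~If $\KS_D$ is finite everywhere, we approximate $\KS_D(x)$ from above by waiting for a first description of $x$ and then looking for shorter ones. Descriptions of different strings are incomparable, so Kraft's inequality shows that $\KS_D$ is admissible.

Conversely, let $K$ be admissible and let $S=\sum_x2^{-K(x)}$. We claim that there is a computable integer-valued $L\ge K$ with $\sum_x2^{-L(x)}\ge2S-1$. If $S<1$, then $2S-1<S$, and $L=K_t$ works for large $t$. If $S=1$, we can take $L=K$. Indeed, given $x$, wait for a $t$ such that the sum of $2^{-K_t(z)}$ over the first $t$ strings $z$ exceeds $1-2^{-K_t(x)}$. Then $K(x)=K_t(x)$, since a further decrease would make $S>1$.

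The pairs $(m,x)$ with $K(x)\le m\le L(x)$ form a computably enumerable set of total weight
\[
\sum_x\bigl(2\cdot2^{-K(x)}-2^{-L(x)}\bigr)\le 2S-(2S-1)=1.
\]
The Kraft--Chaitin lemma gives a prefix-free $D$ with $\KS_D=K$. Copying each value of $D$ to all extensions of its program, we get a prefix-stable machine with the same complexity function.

(b)~The function $\KS_U$ of a universal machine is finite everywhere, so by~(a) it is admissible and minimal. Conversely, by~(a) a minimal admissible function has the form $\KS_D$. It exceeds the complexity function of a universal machine by at most a constant, so $D$ is optimal and Proposition~\ref{main} applies.
\end{proof}

\begin{thebibliography}{9}

\bibitem{solomonoff1964}
R.J.~Solomonoff, A formal theory of inductive inference. Part~I, \emph{Information and Control}, \textbf{7}, 1--22 (1964).

\bibitem{kolmogorov1965}
A.N.~Kolmogorov, Three approaches to the quantitative definition of information, \emph{Problemy Peredachi Informatsii}, \textbf{1}(1), 3--11 (1965).

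\bibitem{downey-hirschfeldt2010}
R.~Downey, D.~Hirschfeldt, \emph{Algorithmic Randomness and Complexity}, Springer, 2010.

\bibitem{bds}
L.~Bienvenu, D.~Desfontaines, A.~Shen, \emph{Generic algorithms for halting problem and optimal machines revisited}, \url{https://arxiv.org/abs/1505.00731} (2015).

\bibitem{suv}
A.~Shen, V.A.~Uspensky, N.~Vereshchagin, \emph{Kolmogorov Complexity and Algorithmic Randomness}, American Mathematical Society, 2017.

\bibitem{bch}
L.~Bienvenu, B.F.~Csima, M.~Harrison-Trainor, \emph{Some questions of uniformity in algorithmic randomness}, \url{https://arxiv.org/abs/2111.01472} (2021).

\bibitem{bks}
B.~Bauwens, A.~Kozachinskiy, A.~Shen, \emph{All Kolmogorov complexity functions are optimal, but are some more optimal?}, \url{https://arxiv.org/abs/2506.16180} (2025).

\end{thebibliography}
\end{document}
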